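\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{defi}[theo]{Definition}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\W}{\mathcal W}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Ch}{\mathcal C}

\title{Pinwheel counts determine the orientation maps\\ generated by $SE(2)$ coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $SE(2)$-Bargmann transform of a Gaussian white noise is a model for orientation maps in the primary visual cortex. We prove that in this model the numbers of pinwheels in the cells of any lattice tiling of the plane almost surely determine the whole map, up to a quarter turn of all orientations. The cells may be arbitrarily large, and the pinwheels may be independently thinned, displaced and mixed with Poisson points before they are counted. The conclusion fails if the circle of frequencies is replaced by a smooth radial spectrum on an annulus, however thin. We also prove an asymptotic sampling inequality at the pinwheels for waves of the irreducible representation, with optimal constants $1/3$ and $3/2$.
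\end{abstract}

\section{Introduction}

The orientation preference maps of the primary visual cortex are organized around point singularities, called pinwheels. Early models tried to interpolate the map from these points \cite{BD}, and their number per unit area later became a standard test for theories of cortical development \cite{WG,K}. Barbieri, Citti, Sanguinetti and Sarti \cite{BCSS} obtain such maps from the coherent states of one irreducible representation of $SE(2)$, by applying the associated transform to a white noise. When the noise is Gaussian, their pinwheels are the umbilic points \cite{BH} of Berry's random wave \cite{Berry}.

We ask how much of the map is lost when its pinwheels are only counted. In this model only a sign is lost. Divide the whole plane into equal squares of any size, and record the number of pinwheels in each of them. These integers almost surely determine the position of every pinwheel and, up to a global quarter turn, the preferred orientation at every point. This remains true if each pinwheel is detected with a small fixed probability, if it is displaced by an independent error with any fixed law, and if a Poisson process of false detections is added. An entropy argument shows that the statement is false for smooth spectra on an annulus. These correspond to the direct integrals of representations used for coherent states in \cite{IK}.

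A second question is how firmly the exact positions constrain a wave. The pinwheels are the zeros of a complex wave $z$, so they cannot detect the multiples of $z$ and $\bar z$. We show that, in a large disc, the normalized energy at the pinwheels of any wave of the same representation lies between $1/3$ and $3/2$ times its squared distance from the span of $z$ and $\bar z$. The inequality has an error term which is uniform over waves of unit norm and tends to zero in probability after normalization. Both constants are optimal.

Previous work on singular points of random waves concerns mainly the law of their number \cite{BH,WG,NPR}. The role of the second Wiener chaos in the large scale fluctuations of such observables is studied in \cite{GPS}. Concerning reconstruction, the planar Gaussian analytic function is determined up to a phase by the exact positions of its zeros \cite{GP}, and spectral criteria are known for recovering part of a point process from the rest \cite{LR}. A lattice can be recovered from its random perturbations through its diffraction peaks \cite{Yakir}. Sampling of Helmholtz solutions at independent random points is treated in \cite{CCD}, and sampling of the $SE(2)$ wavelet transform along a given orientation map in \cite{B1,B2}. We know of no earlier result that recovers a random wave from counts of its singular points, or that gives sharp sampling constants at these points.

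Some of the ideas we use have classical sources. That a process of zero entropy can be filtered perfectly from independent noise goes back to Furstenberg \cite{F}. Factors of Gaussian systems are studied through self-joinings in \cite{LPT}, where the basic examples have chaoses with mutually singular spectra. Here all the chaoses of order at least two have absolutely continuous spectrum. We separate the second one from the others by an operator norm estimate, which is close in spirit to the spectral method of phase retrieval \cite{NJS}. The sampling inequality also uses the $L^4$ orthogonality of arcs \cite{Fef} and an inequality of Friedrichs type \cite{Fr}.

Section \ref{sec:states} contains the analysis. After fixing the model, we estimate a family of random Toeplitz operators in Lemma \ref{lem:toep}. From this we deduce a general recovery criterion, Theorem \ref{th:rec}, and the sampling inequality, Theorem \ref{th:samp}. In Section \ref{sec:maps} we return to orientation maps, prove the result on pinwheel counts as Theorem \ref{th:counts}, and compare it with the reducible case in Proposition \ref{prop:ann}.

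\section{Random states of the Euclidean group and their zeros}\label{sec:states}

\subsection{White noise in the irreducible representation}

We choose the unit of length so that the parameter of the representation is $\Omega=1$. Write $e_\varphi=(\cos\varphi,\sin\varphi)$ and $d\sigma=d\varphi/2\pi$, and let $B_R$ be the disc of radius $R$ centered at the origin. The representation is realized on the Herglotz waves
\[
\Ex\Phi(x)=\int_{S^1}e^{ix\cdot e_\varphi}\Phi(\varphi)\,d\sigma(\varphi),\qquad \Phi\in L^2(S^1,\sigma),
\]
which solve $\Delta w+w=0$. We have $\Ex(e^{il\varphi})(x)=i^lJ_l(|x|)e^{il\arg x}$. For each fixed $l$, the Bessel asymptotics give
\begin{equation}\label{eq:bessel}
\begin{aligned}
|\Ex(e^{il\varphi})(x)|&\le C(1+|x|)^{-1/2},\\
|x|^{1/2}\,\Ex(e^{il\varphi})(x)&=\sum_\pm c_\pm(x/|x|)\,e^{\pm i|x|}+o(1)\qquad(|x|\to\infty)
\end{aligned}
\end{equation}
with bounded $c_\pm$. We identify $\R^2$ with $\C$. On waves, the multiplications of $\Phi$ by $e^{i\varphi}$ and $e^{-i\varphi}$ act as $S=-2i\bar\partial$ and $S^{-1}=-2i\partial$.

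The state used in \cite{BCSS} is a white noise of phases with Hermitian symmetry. Throughout the paper we understand it as the Gaussian limit of normalized sums of independent phases.

\begin{defi}
Let $\xi_0$ be a standard real Gaussian variable and $\xi_1,\xi_2,\dots$ standard complex ones, all independent, and put $\xi_{-l}=(-1)^l\bar\xi_l$. We define
\[
\Xi=\sum_{l\in\Z}\xi_le^{il\varphi},\qquad f=\Ex\Xi,\qquad f_k=S^kf=\Ex(e^{ik\varphi}\Xi),\qquad z=f_2 .
\]
\end{defi}

The variables $\Xi(a)=\int a\,\Xi\,d\sigma$ are defined for all $a\in L^2(S^1)$, and satisfy
\[
\E\,\Xi(a)\overline{\Xi(b)}=\langle a,b\rangle,\qquad \overline{\Xi(a)}=\Xi\big(\bar a(\cdot+\pi)\big).
\]
The field $f$ is real, smooth, stationary and ergodic, and
\begin{equation}\label{eq:cov}
f_k(0)=\xi_{-k},\qquad \bar f_k=(-1)^kf_{-k},\qquad \E f_j(x)\overline{f_k(y)}=\Ex(e^{i(j-k)\varphi})(x-y).
\end{equation}
On a disc, $f_k$ is very close to a Herglotz wave. Let $\Xi_R=\sum_{|l|\le2R}\xi_le^{il\varphi}$ for $R\ge1$. Since $|J_l(r)|\le(er/2|l|)^{|l|}$, for fixed $k$ and $p$ we have
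\begin{equation}\label{eq:trunc}
\E\|\Xi_R\|^4\le CR^2,\qquad \E\sup_{B_R}|f_k-\Ex(e^{ik\varphi}\Xi_R)|^p\le Ce^{-cR}.
\end{equation}

We use the standard properties of Wiener chaos, for which we refer to \cite{Janson}. Let $\Ch_q$ be the complex chaos of order $q$ of $\Xi$, and $P_q$ the orthogonal projection onto it. A \emph{Wick monomial} of degree $q$ is a field
\[
V(x)=P_q\big(f_{k_1}(x)\cdots f_{k_q}(x)\big).
\]
By (\ref{eq:cov}), the variables $V(0)$ span a dense subspace of $\Ch_q$.

Each element of $\Ch_2$ is a double integral $\W(g)$ with a unique symmetric kernel $g\in L^2(S^1\times S^1)$. The kernel of $P_2(\Xi(a)\Xi(b))$ is the symmetrization of $a\otimes b$, and $\E\,\W(g)\overline{\W(h)}=2\langle g,h\rangle$. The translation $\tau_xf=f(\cdot+x)$ multiplies kernels by $e^{ix\cdot s}$, where
\[
s=s(\varphi,\psi)=e_\varphi+e_\psi .
\]
In particular
\begin{equation}\label{eq:square}
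|f_k(x)|^2-1=(-1)^k\,\W\big(e^{ix\cdot s}\cos k(\varphi-\psi)\big).
\end{equation}

To describe measurement errors we fix a lattice $\Gamma\subset\R^2$ of rank two, and a family $U=(U_\gamma)_{\gamma\in\Gamma}$ of independent uniform variables on $[0,1]$, independent of $f$. For $\gamma\in\Gamma$, the translation $\tau_\gamma$ also shifts $U$. A \emph{noise term} is a bounded function of finitely many $U_\gamma$ with mean zero.

\subsection{Toeplitz operators with random symbols}

\begin{defi}
For a locally finite complex measure $\nu$ on $\R^2$, we denote by $T_R(\nu)$ the operator on $L^2(S^1)$ such that
\[
\langle T_R(\nu)\Phi,\Psi\rangle=\frac1R\int_{B_R}\Ex\Phi\ \overline{\Ex\Psi}\,d\nu .
\]
\end{defi}

For Lebesgue measure, the kernel of this operator is bounded by
\begin{equation}\label{eq:schur}
CR\,(1+R|e_\varphi-e_\psi|)^{-3/2},
\end{equation}
by the decay of the Fourier transform of the disc. If $\|\cdot\|_R$ is the norm of $L^2(B_R)$, Schur's test gives
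\begin{equation}\label{eq:AH}
\|\Ex\Phi\|_R^2\le CR\|\Phi\|^2 .
\end{equation}
The next lemma identifies random symbols that are negligible on this scale. Since it controls an operator norm, it can be applied to waves which depend on $f$ and $U$ in an arbitrary way.

\begin{lem}\label{lem:toep}
Let $V$ be a Wick monomial of degree $q$. Then $\E\|T_R(\nu)\|^4\to0$ as $R\to\infty$ in each of the following cases:
\begin{itemize}
\item[i)] $\nu=e^{-im\cdot x}V(x)\,dx$, with $q\ge3$ and $m\in\R^2$;
\item[ii)] $\nu=e^{-im\cdot x}V(x)\,dx$, with $q=2$ and $m\ne0$;
\item[iii)] $\nu=\sum_{\gamma\in\Gamma}V(\gamma)(N\circ\tau_\gamma)\,\delta_\gamma$, with $q\ge0$ and $N$ a noise term.
\end{itemize}
\end{lem}

\begin{proof}
Write $T=T_R(\nu)$ and $K_{ij}=J_0(|x_i-x_j|)$. Then
\begin{equation}\label{eq:trace}
\|T\|^4\le\operatorname{tr}(TT^*)^2=\frac1{R^4}\int_{B_R^4}K_{12}K_{23}K_{34}K_{41}\,d\nu(x_1)d\bar\nu(x_2)d\nu(x_3)d\bar\nu(x_4).
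\end{equation}
In the first two cases we compute the expectation by the diagram formula. We obtain finitely many integrals, each containing $2q+4$ kernels of the type (\ref{eq:bessel}). These kernels are the edges of a $(q+2)$-regular multigraph without loops on four vertices. By regularity, the edges $12$ and $34$ have the same multiplicity $a_1$, the edges $13$ and $24$ have the same multiplicity $a_2$, and the edges $14$ and $23$ have the same multiplicity $a_3$. Moreover $a_1+a_2+a_3=q+2$ and $a_1,a_3\ge1$.

Choose integers $0\le a_i'\le a_i$ with sum $4$ and $a_1',a_3'\ge1$. This selects eight kernels. Put $x_i=Ry_i$ and $y_{ij}=|y_i-y_j|$. The factor in front of the integral becomes $R^4$, and we assign $R^{1/2}$ to each selected kernel. The integrand is then bounded by $CG_1^{a_1'}G_2^{a_2'}G_3^{a_3'}$, where
\[
G_1=(y_{12}y_{34})^{-1/2},\qquad G_2=(y_{13}y_{24})^{-1/2},\qquad G_3=(y_{14}y_{23})^{-1/2}.
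\]
No exponent exceeds $3$, so this is at most $C\sum_{i\ne j}G_i^3G_j$. This function is integrable on $B_1^4$. Indeed, by symmetry it is enough to consider
\[
G_1^3G_3\le y_{12}^{-3/2}\,y_{34}^{-3/2}\,(y_{14}^{-1}+y_{23}^{-1}),
\]
and in each term the three differences can be taken as independent variables.

If $q\ge3$, some kernels have not been selected. They tend to zero almost everywhere, and dominated convergence proves i).

If $q=2$, dominated convergence allows us to replace every kernel by its leading term in (\ref{eq:bessel}). We are left with finitely many integrals $\int h(y)e^{iR\phi(y)}dy$, where $h\in L^1(B_1^4)$ and
\[
\phi(y)=\sum_{i<j}n_{ij}\,y_{ij}-m\cdot(y_1-y_2+y_3-y_4),\qquad n_{ij}\in\Z .
\]
The phase $\phi$ is real analytic on the connected set of quadruples of distinct points. It is not constant, because its odd part does not vanish when $m\neq0$. Hence $\nabla\phi\ne0$ almost everywhere, and the image of $h\,dy$ under $\phi$ is absolutely continuous. The Riemann--Lebesgue lemma proves ii).

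In the third case, $N\circ\tau_\gamma$ is independent of $f$ and of all the translates of $N$ at distance greater than some $r$. A quadruple therefore contributes to the expectation of (\ref{eq:trace}) only if each of its points is within distance $r$ of another. Such a quadruple splits into two pairs of diameter at most $2r$, and at least two of the four kernels join one pair to the other. The expectation is thus at most
\[
CR^{-4}\sum_{\gamma,\gamma'\in\Gamma\cap B_R}(1+|\gamma-\gamma'|)^{-1}\le C/R .\qedhere
\]
\end{proof}

\subsection{Recovery from stationary measurements}

We consider now an arbitrary measurement of the wave, possibly affected by errors, which is repeated at all the points of $\Gamma$. Measurability is always understood up to null sets.

\begin{theo}\label{th:rec}
Let $Y$ be a square integrable function of $(f,U)$, and let $\Y$ be the $\sigma$-field generated by the variables $Y\circ\tau_\gamma$, $\gamma\in\Gamma$. Write $P_2Y=\W(g)$.
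\begin{itemize}
\item[i)] If the kernel $h$ vanishes almost everywhere on $\{g=0\}$, then $\W(h)$ is $\Y$-measurable.
\item[ii)] If $g\ne0$ almost everywhere on $\{|s|<\delta\}$ for some $\delta>0$, then the unordered pair $\{f,-f\}$ is $\Y$-measurable.
\end{itemize}
\end{theo}

\begin{proof}
Let $f'$ be drawn from the conditional law of $f$ given $\Y$, conditionally independently of $(f,U)$. Primes denote objects built from $f'$. The pairs $(Y,f)$ and $(Y,f')$ have the same law. Since $\Y$ is invariant under $\Gamma$, the triple $(f,U,f')$ is $\Gamma$-stationary. Define a bounded operator $M$ on symmetric kernels by
\[
\E\,\W(h_1)\overline{\W'(h_2)}=2\langle Mh_1,h_2\rangle .
\]
We claim that
\begin{equation}\label{eq:claim}
\E\,G\,\overline{\W'(h)}=\E\,(P_2G)\,\overline{\W'(h)}\qquad\text{for all }G\in L^2(f,U)\text{ and all }h,
\end{equation}
and that $M$ commutes with multiplication by $e^{ix\cdot s}$ for every $x\in\R^2$.

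By density we may take $\W'(h)=V'(0)$, where $V'$ is a Wick monomial of degree two in $f'$. We may also take $G=V(0)$ or $G=V(0)N$, where $V$ is a Wick monomial of degree $q\geq 0$ and $N$ is a noise term. Up to a sign and an additive constant, $\overline{V'}$ has the form $f_j'\overline{f_k'}$. The measures $\nu$ of Lemma \ref{lem:toep} have mean zero, so (\ref{eq:trunc}) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:avg}
\frac1{R^2}\Big|\E\int_{B_R}\overline{V'}\,d\nu\Big|\le\frac1R\,\E\big[\|T_R(\nu)\|\,\|\Xi'_R\|^2\big]+o(1)\longrightarrow0 .
\end{equation}
In case iii) of the lemma, this says by stationarity that $\E\,V(0)N\overline{V'(0)}=0$, as required.

For $G=V(0)$, consider the continuous $\Gamma$-periodic function
\[
c(x)=\E\,V(x)\overline{V'(x)} .
\]
If $q\ge3$, all its Fourier coefficients vanish by (\ref{eq:avg}), so $c(0)=0$. If $q=2$, those at nonzero frequencies vanish, so $c$ is constant. This is the commutation property of $M$. If $q=0$, then $c=0$ because $V'$ is centered. If $q=1$, the spectral measure of the sequence $V(\gamma)$ is carried by the image of the circle in the dual torus. That of $V'(\gamma)$ is absolutely continuous, because the Jacobian of $s$ is almost everywhere nonzero. Jointly stationary sequences with mutually singular spectral measures are orthogonal, so again $c(0)=0$. The claim is proved.

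Applying (\ref{eq:claim}) to $Y$, we find for every $h$
\[
2\langle Mg,h\rangle=\E\,Y\overline{\W'(h)}=\E\,Y\overline{\W(h)}=2\langle g,h\rangle .
\]
So $M$ fixes $g$, and hence all the kernels $e^{ix\cdot s}g$. If a symmetric kernel $h$ is orthogonal to all of them, the image of the measure $h\bar g\,d\sigma\,d\sigma$ under $s$ is zero. Outside the null set $\{s=0\}$, the vector $s$ determines the unordered pair $\{\varphi,\psi\}$, and so $h\bar g=0$. It follows that $M$ fixes every kernel $h$ vanishing on $\{g=0\}$. For such a kernel
\[
\E|\W(h)-\W'(h)|^2=4\|h\|^2-4\operatorname{Re}\langle Mh,h\rangle=0 .
\]
A variable which equals its conditionally independent copy is $\Y$-measurable. This proves i).

For ii), divide the circle into $n$ consecutive equal arcs $I_\alpha$, $\alpha\in\Z_n$, with $n$ even and large, and put $\alpha^*=\alpha+n/2$. The variables $X_\alpha=\Xi(1_{I_\alpha})$ are almost surely nonzero, and $\bar X_\alpha=X_{\alpha^*}$. If $\beta$ is $\alpha+1$ or $\alpha+2$, then $X_\alpha\bar X_\beta$ belongs to $\Ch_2$ and its kernel is supported in $\{|s|<\delta\}$. Hence the ratios $\kappa_\alpha=X'_\alpha/X_\alpha$ satisfy
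\[
\kappa_\alpha\bar\kappa_{\alpha+1}=\kappa_\alpha\bar\kappa_{\alpha+2}=1 .
\]
They are therefore all equal to one number $\kappa$ of modulus one, which is real because $\kappa_{\alpha^*}=\bar\kappa_\alpha$. Summing over $\alpha$ gives $\kappa=f'(0)/f(0)$, so $\kappa$ does not depend on $n$. Letting $n\to\infty$, we obtain $f'=\pm f$ almost surely.
\end{proof}

\subsection{The chaos expansion of the zero set}

Let $Z=\{z=0\}$. By (\ref{eq:cov}), $X(x)=(f_1,f_2,f_3)(x)$ is a standard Gaussian vector in $\C^3$. Since $\partial z=\frac i2f_1$ and $\bar\partial z=\frac i2f_3$, the Jacobian of $z$ is $\frac14(|f_1|^2-|f_3|^2)$. We denote by $\mu$ the counting measure of $Z$, and by $\mu^{\rm sgn}$ the measure which weights each zero by the sign of the Jacobian.

We need two known results. A Gaussian field $\R^2\to\R^2$ of class $C^2$, whose value and first derivatives are jointly nondegenerate at each point, has a square integrable number of zeros in every compact set \cite[Theorem 1.1]{GS}. This applies to $z$. The second is the weighted Kac--Rice formula \cite[Theorem 6.4]{AW}, extended to unbounded weights by monotone convergence. For a polynomial $G$ in the $\xi_l$, and a bounded Borel function $h$ with compact support, it reads
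\begin{equation}\label{eq:KR}
\E[\mu(h)G]=\frac1{4\pi}\int h(x)\,\E\Big[G\,\big||f_1(x)|^2-|f_3(x)|^2\big|\ \Big|\ f_2(x)=0\Big]dx .
\end{equation}
For $\mu^{\rm sgn}$ the outer absolute value is removed.

\begin{lem}\label{lem:chaos}
For $h$ as above, $P_q\,\mu(h)=\int hH_q\,dx$. Here $H_q(x)$ is a fixed real polynomial in $X(x)$ and its conjugate, it is a linear combination of Wick monomials of degree $q$, and $\E H_q(0)^2\le(q+1)^5$. Moreover
\[
H_0=\frac1{4\pi},\qquad H_1=0,\qquad H_2=\frac{|f_1|^2+|f_3|^2-2|f_2|^2}{8\pi}=\frac{\Delta|z|^2}{8\pi},
\]
and $P_2\,\mu^{\rm sgn}(h)=\frac1{4\pi}\int h\,(|f_1|^2-|f_3|^2)\,dx$.
\end{lem}

\begin{proof}
If $G\in\Ch_q$, then $\E[G\,|\,X(x)]$ lies in the chaos of order $q$ of the six real coordinates of $X(x)$. On this finite dimensional space, let $H_q(x)$ represent the functional
\[
H\mapsto\frac1{4\pi}\,\E\Big[H\,\big||f_1(x)|^2-|f_3(x)|^2\big|\ \Big|\ f_2(x)=0\Big].
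\]
The first assertion then follows from (\ref{eq:KR}). The space has an orthonormal basis of at most $(q+1)^5$ products of normalized Hermite polynomials. These polynomials have modulus at most one at the origin, so by Cauchy--Schwarz the functional has modulus at most one on each product. This gives the bound.

The functional is invariant under separate phase rotations of the three coordinates. So $H_1=0$, and $H_2$ is a combination of the orthonormal variables $|f_k|^2-1$. For independent standard exponential variables $A,B$ we have
\begin{equation}\label{eq:exp}
\E|A-B|=1,\qquad \E\,A|A-B|=3/2,\qquad \E\,A(A-B)=1,
\end{equation}
and these values give the stated coefficients, for $\mu$ and for $\mu^{\rm sgn}$. Finally, $\Delta|z|^2=2|\nabla z|^2-2|z|^2$ and $2|\nabla z|^2=|f_1|^2+|f_3|^2$.
\end{proof}

As a Toeplitz symbol, $\mu$ can be replaced by its components of order at most two.

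\begin{prop}\label{prop:quad}
$\big\|T_R\big(\mu-(H_0+H_2)\,dx\big)\big\|\to0$ in probability.
\end{prop}

\begin{proof}
For $Q\ge2$ let $\nu_Q=\mu-\sum_{q\le Q}H_q\,dx$. By Lemma \ref{lem:toep} i), it suffices to show that $\limsup_R\E\|T_R(\nu_Q)\|_{HS}^2$ tends to zero as $Q\to\infty$, where $HS$ stands for the Hilbert--Schmidt norm.

For a bounded set $A$, let $F_A(\varphi,\psi)=\int_Ae^{ix\cdot(e_\varphi-e_\psi)}d\nu_Q$, seen as a vector of $L^2(\mathbb P\otimes\sigma\otimes\sigma)$. If $A_i$ are the intersections of $B_R$ with the squares of the unit grid, then
\[
\E\|T_R(\nu_Q)\|_{HS}^2=R^{-2}\sum_{i,j}\langle F_{A_i},F_{A_j}\rangle .
\]
For full squares, $\|F_{A_i}\|^2$ is a number $\delta_Q$ independent of $i$, and $\delta_Q\to0$ by dominated convergence. For the $O(R)$ truncated squares it is bounded by $\E\mu([0,1]^2)^2$. For any fixed $r$, the pairs at distance less than $r$ therefore contribute at most $C_r(\delta_Q+1/R)$.

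Let $\varrho(x-y)$ be the norm of the cross-covariance matrix of the normalized real coordinates of $X(x)$ and $X(y)$. Then $\varrho(x)\le C(1+|x|)^{-1/2}$, and the diagram formula gives $|\E H_q(x)H_q(y)|\le(q+1)^5\varrho(x-y)^q$. Choose $r$ so that $\varrho\le1/2$ outside $B_r$. For the remaining pairs,
\[
\langle F_{A_i},F_{A_j}\rangle=\sum_{q>Q}\int_{A_i}\int_{A_j}J_0(|x-y|)^2\,\E[H_q(x)H_q(y)]\,dx\,dy .
\]
Their total contribution is at most
\[
C\sum_{q>Q}(q+1)^5\,2^{-q}\int_{\R^2}(1+|x|)^{-5/2}dx,
\]
which also tends to zero as $Q\to\infty$.
\end{proof}

\subsection{Sampling at the zeros}

This subsection is independent of Theorem \ref{th:rec}. We let $w=\Ex\Phi$ with $\|\Phi\|\le1$. The symbol $o(R^a)$ denotes a quantity bounded by $\epsilon_RR^a$, where $\epsilon_R$ does not depend on $\Phi$ and tends to zero in probability. The main step is the construction of functions $b_k$ which measure the local correlation between $w$ and $f_k$.

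\begin{lem}\label{lem:b}
There are functions $b_k\in L^2(B_R)$, $|k|\le4$, with mean values $\beta_k$ on $B_R$, such that
\begin{itemize}
\item[i)] $\sum_k\|b_k\|_R^2\le\|w\|_R^2+o(R)$;
\item[ii)] $\|wf_k\|_R^2=\|w\|_R^2+\|b_k\|_R^2+\|b_{-k}\|_R^2+o(R)$;
\item[iii)] $\int_{B_R}b_k=\int_{B_R}w\bar f_k+o(R^{3/2})$;
\item[iv)] $\|b_k-\beta_k\|_R^2\le\|b_{k-2}\|_R^2+\|b_{k+2}\|_R^2+o(R)$ for $k=\pm2$.
\end{itemize}
\end{lem}

\begin{proof}
Take the arcs $I_\alpha$ as before, with $n$ even and $n\sim R^{1/20}$. Let $c_\alpha\in\C$ be the midpoint of $I_\alpha$, and let $I'_\alpha$ be obtained by removing a length $3n^{-2}$ from each end. Put
\[
\chi_\alpha(\varphi)=\sin\Big(\frac\pi2\min\{1,\,n^2\operatorname{dist}(\varphi,S^1\setminus I_\alpha)\}\Big),
\]
\[
w_\alpha=\Ex(\chi_\alpha\Phi),\qquad f_{k,\alpha}=\Ex(1_{I'_\alpha}e^{ik\varphi}\Xi),\qquad b_k=\sum_\alpha w_\alpha\overline{f_{k,\alpha}} .
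\]
Note that $\overline{f_{k,\alpha}}=(-1)^kf_{-k,\alpha^*}$, and that $\sum_\alpha\|w_\alpha\|_R^2\le CR$ by (\ref{eq:AH}).

Let $\omega(x)=(R+|x|)^{1/100}$. With probability tending to one, the following bounds hold on $\R^2$ for all $\alpha$ and all $|j|,|k|\le4$:
\begin{equation}\label{eq:good}
\begin{gathered}
|f_k|\le C\omega,\qquad |f_{k+1,\alpha}-c_\alpha f_{k,\alpha}|\le Cn^{-3/2}\omega,\\
|f_{k,\alpha}|+\Big|f_k-\sum_\beta f_{k,\beta}\Big|+\Big|\sum_\beta f_{j,\beta}\overline{f_{k,\beta}}-\delta_{jk}\Big|\le Cn^{-1/2}\omega .
\end{gathered}
\end{equation}
Indeed, each of these $O(n)$ fields $F$ is stationary, lies in $\Ch_0+\Ch_1+\Ch_2$, and has spectrum in $\overline{B_2}$. The norm $\|F(0)\|_{L^2(\mathbb P)}$ is at most a constant times the stated power of $n$. For the last field this follows from the independence of different antipodal pairs of arcs. By hypercontractivity and the Sobolev inequality, the supremum of $|F|$ on a unit square has $L^{400}(\mathbb P)$ norm at most $C\|F(0)\|_{L^2(\mathbb P)}$. Markov's inequality, summed over the squares, bounds the probability of failure for each field by $CR^{-2}$. We work on the event (\ref{eq:good}), and note that $n^{-1/2}\omega^2\to0$ uniformly on $B_R$.

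\emph{Proof of i).} The nine vectors $(f_{k,\alpha}(x))_\alpha\in\C^n$ are orthonormal up to $o(1)$, uniformly on $B_R$. Hence $\sum_k|b_k|^2\le(1+o(1))\sum_\alpha|w_\alpha|^2$ there. Complete $(\chi_\alpha)$ to a unit vector $\chi$ by adding the component $(1-\sum\chi_\alpha^2)^{1/2}$. This vector is $Cn^2$-Lipschitz. Let $T=T_R(dx)$. Subtracting from $T$ the positive operators $\chi_\alpha T\chi_\alpha$, for all the components, multiplies its kernel by $1-\chi(\varphi)\cdot\chi(\psi)$. By (\ref{eq:schur}), the difference has norm at most
\[
C\int_0^\pi R(1+Rt)^{-3/2}\min\{1,n^2t\}\,dt\le CnR^{-1/2}.
\]
Thus $\sum_\alpha\|w_\alpha\|_R^2\le\|w\|_R^2+o(R)$.

\emph{Proof of ii) and iii).} Take a real Schwartz function with integral one and spectrum in $B_1$, dilate it to the scale $R^{1/4}$ preserving the integral, and let $\eta$ be its convolution with $1_{B_R}$. The spectrum of $\eta$ has radius $O(n^{-5})$. H\"older's inequality and the Stein--Tomas inequality $\|\Ex\Psi\|_{L^6(\R^2)}\le C\|\Psi\|$ \cite{Stein} give
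\begin{equation}\label{eq:eta}
\int|\eta-1_{B_R}|\,\omega^2\Big(|w|^2+\sum_\alpha|w_\alpha|^2\Big)\le CR^{5/6+1/50}=o(R).
\end{equation}

Fix $k$, and write $u_\alpha=f_{k,\alpha}$ and $u=\sum u_\alpha$. For unit vectors $\zeta_1,\zeta_2$ and $\alpha\ne\beta$, the integral $\int\eta\,e^{ix\cdot(\zeta_1-\zeta_2)}\bar u_\alpha u_\beta$ vanishes unless
\[
\zeta_1-\zeta_2=\zeta_3-\zeta_4+O(n^{-5})\qquad\text{for some }\zeta_3\in I'_\alpha,\ \zeta_4\in I'_\beta .
\]
Here $|\zeta_3-\zeta_4|\ge n^{-2}$. If $d=\zeta_1-\zeta_2$, then $\zeta_1=d/2\pm(1-|d|^2/4)^{1/2}d^\perp/|d|$. So $(\zeta_1,\zeta_2)$ must be within $O(n^{-5/2})$ of $(\zeta_3,\zeta_4)$ or of $(-\zeta_4,-\zeta_3)$. Since $\chi_\alpha=1$ on the $2n^{-2}$-neighborhood of $I'_\alpha$, for large $R$ we obtain
\[
\int\eta\,|w|^2\,\bar u_\alpha u_\beta=\int\eta\,(w_\alpha\bar w_\beta+w_{\beta^*}\bar w_{\alpha^*})\,\bar u_\alpha u_\beta\qquad(\beta\ne\alpha,\alpha^*).
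\]
For $\beta=\alpha^*$ the two terms on the right coincide, and the identity holds with only one of them. Summing over $\alpha$ and $\beta$ gives
\[
\int\eta\,|wu|^2=\int\eta\,\Big(|w|^2\sum_\alpha|u_\alpha|^2+|b_k|^2+|b_{-k}|^2+\rho\Big),
\]
where $|\rho|\le3\max_\alpha|u_\alpha|^2\sum_\alpha|w_\alpha|^2$. By (\ref{eq:good}) and (\ref{eq:eta}), replacing $\eta$ by $1_{B_R}$ costs $o(R)$. On $B_R$ we have, uniformly, $|u|^2=|f_k|^2+o(1)$, $\sum|u_\alpha|^2=1+o(1)$ and $\max|u_\alpha|=o(1)$. This proves ii). The support of the spectra also gives $\int\eta\,w\bar u=\int\eta\,b_k$, and the same replacements, with Cauchy--Schwarz, prove iii).

\emph{Proof of iv).} For any two solutions $v_1,v_2$ of the Helmholtz equation, the Leibniz rule gives $\partial\big(Sv_1\,\overline{S^{-1}v_2}\big)+\bar\partial(v_1\bar v_2)=0$. So the functions $\tilde b_k=\sum_\alpha Sw_\alpha\,\overline{f_{k+1,\alpha}}$ satisfy
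\begin{equation}\label{eq:cons}
\partial\tilde b_k+\bar\partial b_{k+2}=0\qquad(-4\le k\le2).
\end{equation}
By (\ref{eq:AH}) we have $\sum_\alpha\|Sw_\alpha-c_\alpha w_\alpha\|_R^2\le CRn^{-2}$. Together with (\ref{eq:good}), this gives $\|\tilde b_k-b_k\|_R=o(R^{1/2})$.

Let $\mathcal A$ be the subspace of holomorphic functions in $L^2(B_R)$. Its orthogonal complement is the closure of the functions $\partial h$ with $h\in C_c^\infty(B_R)$, and for these $\|\partial h\|_R=\|\bar\partial h\|_R$. If $\partial a+\bar\partial b=0$, then $\langle b,\partial h\rangle=-\langle a,\bar\partial h\rangle$, and so
\[
\operatorname{dist}(b,\mathcal A)\le\|a\|_R,\qquad\operatorname{dist}(a,\bar{\mathcal A})\le\|b\|_R .
\]
On a disc, holomorphic and antiholomorphic functions of mean zero are orthogonal. Therefore
\[
\|b_k-\beta_k\|_R^2\le\operatorname{dist}(b_k,\mathcal A)^2+\operatorname{dist}(b_k,\bar{\mathcal A})^2 .
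\]
Applying (\ref{eq:cons}) with the indices $k-2$ and $k$ proves iv).
\end{proof}

We can now state the sampling inequality. We set
\[
D_R(w)=\min_{a,b\in\C}\|w-az-b\bar z\|_R .
\]

\begin{theo}\label{th:samp}
There are random variables $\epsilon_R$, tending to zero in probability as $R\to\infty$, such that for all $\Phi\in L^2(S^1)$ the wave $w=\Ex\Phi$ satisfies
\[
\frac13D_R(w)^2-\epsilon_RR\|\Phi\|^2\ \le\ 4\pi\!\!\sum_{p\in Z\cap B_R}\!\!|w(p)|^2\ \le\ \frac32D_R(w)^2+\epsilon_RR\|\Phi\|^2 .
\]
Neither $1/3$ nor $3/2$ can be improved.
\end{theo}

\begin{proof}
We may assume $\|\Phi\|=1$. Call $\Sigma$ the middle term, and put
\[
N=\|w\|_R^2-\|b_2\|_R^2-\|b_{-2}\|_R^2 .
\]
By Lemma \ref{lem:b} i), $\sum_{k\ne\pm2}\|b_k\|_R^2\le N+o(R)$. By Proposition \ref{prop:quad} and Lemma \ref{lem:b} ii),
\begin{align*}
\Sigma&=\|w\|_R^2-\|wf_2\|_R^2+\tfrac12\|wf_1\|_R^2+\tfrac12\|wf_3\|_R^2+o(R)\\
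&=N+\tfrac12\sum_{k=\pm1,\pm3}\|b_k\|_R^2+o(R).
\end{align*}
So $N\le\Sigma\le\frac32N$ up to $o(R)$.

By the ergodic theorem, the Gram matrix of $z=f_2$ and $\bar z=f_{-2}$ in $L^2(B_R)$ is $|B_R|(\mathrm{Id}+o(1))$. Lemma \ref{lem:b} iii) then gives
\begin{align*}
D_R(w)^2&=\|w\|_R^2-|B_R|(|\beta_2|^2+|\beta_{-2}|^2)+o(R)\\
&=N+\|b_2-\beta_2\|_R^2+\|b_{-2}-\beta_{-2}\|_R^2+o(R).
\end{align*}
By Lemma \ref{lem:b} iv), the last two squared norms add up to at most
\[
\|b_{-4}\|_R^2+2\|b_0\|_R^2+\|b_4\|_R^2+o(R)\le2N+o(R).
\]
So $N\le D_R(w)^2\le3N$ up to $o(R)$, and both inequalities follow.

To prove optimality we use two states with $\|\Phi\|\le15\|\Xi_R\|$, for which the error term is $o(R^2)$. By the Kac--Rice formula and (\ref{eq:exp}), the measures $4\pi|f_1|^2\mu$ and $4\pi f^2\mu$ have intensities $3/2$ and $1$. For the second we use that $f(x)$ is independent of $X(x)$. The equivalences below hold in probability, by the ergodic theorem.

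For $\Phi=e^{i\varphi}\Xi_R$, the wave $w$ equals $f_1$ on $B_R$ up to an exponentially small error. Hence $D_R(w)^2\sim|B_R|$ and $\Sigma\sim\frac32|B_R|$.

Next take $\Phi=-(4R^{-2}\partial_\varphi^2+1)\Xi_R$. On waves, $\partial_\varphi$ acts as the generator of rotations $\frac12(\bar xS-xS^{-1})$. With $y=x/R\in\C$, and again up to an exponentially small error, we find on $B_R$
\[
w=(2|y|^2-1)f-\bar y^2z-y^2\bar z+O(|f_1|/R).
\]
The variables $f(x),z(x),\bar z(x)$ are orthonormal. Each of the three coefficients has mean zero and mean square modulus $1/3$ on the unit disc. So $D_R(w)^2\sim|B_R|$. On $Z$ only the first of the three terms survives, and $\Sigma\sim\frac13|B_R|$.
\end{proof}

\section{Reconstruction of orientation maps}\label{sec:maps}

\subsection{The pinwheels of the coherent state model}

We recall the construction of \cite{BCSS}, omitting positive normalizing constants. For $\lambda>0$, the $SE(2)$-Bargmann transform of the white noise, and the activity produced by a grating of orientation $\theta$, are
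\[
F^\lambda(x,\theta)=\Ex\big(e^{\lambda\cos(\cdot-\theta)}\,\Xi\big)(x),\qquad A_\theta(x)=\Ex\big(v_\lambda(\cdot-\theta)\,\Xi\big)(x),
\]
where $v_\lambda(\varphi)=\cosh(\lambda\cos\varphi)-\cosh(\lambda\sin\varphi)$. The orientation map is obtained by a vector sum:
\[
\Theta(x)=\frac12\arg\int_0^\pi e^{2i\theta}A_\theta(x)\,d\theta .
\]
The function $v_\lambda$ is even, has period $\pi$, and has the sign of $\cos2\varphi$. So the last integral equals $z(x)\int_0^\pi v_\lambda(\varphi)\cos2\varphi\,d\varphi$, which is a positive multiple of $z(x)$. Thus $\Theta=\frac12\arg z$ for every $\lambda$. The set of pinwheels is $Z$, and their topological charges are given by $\frac12\mu^{\rm sgn}$.

Changing the sign of $f$ adds $\pi/2$ to $\Theta$. It preserves the law of $f$, the pinwheels and their charges, so no observation of the pinwheels can remove this ambiguity.

\subsection{Recovering the map from counts}

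\paragraph{Statement of the result}
Fix a lattice $\Gamma$ of rank two and a bounded Borel set $K$ of positive area, for instance a cell of $\Gamma$. Keep each pinwheel with probability $t\in(0,1]$. Displace each retained pinwheel by a random vector with a given law $\varpi$ on $\R^2$, on which no assumption is made. Then add a homogeneous Poisson process of any finite intensity, possibly zero. All these choices are independent of each other and of $f$. We denote by $Y_\gamma$ the number of resulting points in $\gamma+K$.

\begin{theo}\label{th:counts}
The pair $\{f,-f\}$ is almost surely a measurable function of the counts $(Y_\gamma)_{\gamma\in\Gamma}$. The counts therefore determine all the pinwheels with their charges. They also determine $F^\lambda$ and all the $A_\theta$ up to one common sign, and $\Theta$ up to adding the constant $\pi/2$. The same conclusions hold if the counts are replaced by the exact net charges $\frac12\mu^{\rm sgn}(\gamma+K)$, $\gamma\in\Gamma$.
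\end{theo}

\begin{proof}
Order lexicographically the pinwheels in each cell of $\Gamma$. Let $U_\gamma$ encode a sequence of retention marks and displacements for the cell at $\gamma$, together with the Poisson points in that cell. Then $Y_\gamma=Y_0\circ\tau_\gamma$, where $Y_0$ is a function of $(f,U)$, and
\[
\E[Y_0\,|\,f]=\mathrm{const}+t\int\mu(K-v)\,d\varpi(v).
\]
This is square integrable, by stationarity and Minkowski's inequality. Given $f$, the variable $Y_0$ is a sum of independent Bernoulli and Poisson variables, so its conditional variance is at most its conditional mean. Hence $Y_0\in L^2$.

Put $h(x)=t\,\varpi(K-x)$. This is an integrable function with $\int h=t|K|>0$. By Lemma \ref{lem:chaos} and (\ref{eq:square}), the kernel of $P_2Y_0=P_2\E[Y_0\,|\,f]$ is
\[
g(\varphi,\psi)=-\frac{|s|^2}{8\pi}\,\cos2(\varphi-\psi)\int h(x)e^{ix\cdot s}dx .
\]
As $s\to0$, the cosine tends to $1$ and the integral tends to $t|K|$. So $g\ne0$ on $\{0<|s|<\delta\}$ for some $\delta>0$, and Theorem \ref{th:rec} ii) applies.

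The kernel of $P_2\,\mu^{\rm sgn}(K)$ is
\[
\frac1{4\pi}\big(\cos3(\varphi-\psi)-\cos(\varphi-\psi)\big)\int_Ke^{ix\cdot s}dx ,
\]
which satisfies the same hypothesis.
\end{proof}

\paragraph{Comparison with reducible representations}
We now replace the circle of frequencies by an annulus.

\begin{prop}\label{prop:ann}
Let $f$ be instead a centered real stationary Gaussian field whose spectral density is smooth, radial, nonzero and supported in a compact annulus. Let $z=-4\bar\partial^2f$ and $\Theta=\frac12\arg z$, and define the counts from the zeros of $z$ as above. Then, for any $\Gamma$ and $K$, and even without errors, the counts do not determine $\Theta$ modulo $\pi/2$.
\end{prop}

\begin{proof}
The covariance of $(\operatorname{Re}z,\operatorname{Im}z)$ decays rapidly and is nondegenerate at the origin. For a large integer $L$, the covariance matrix of its restriction to $L\Gamma$ is then bounded below by a positive multiple of the identity. On $L\Gamma$ we can thus write, in law, $z=\zeta+\zeta'$, where the $\zeta_\gamma$ are independent, identically distributed, nondegenerate complex Gaussian variables, and $\zeta'$ is an independent stationary field.

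Divide the circle into $n$ equal arcs, and let $\ell_\gamma$ be the label of the arc containing $e^{4i\Theta(\gamma)}$. Given $\zeta'$, the labels are independent. So their entropy per site of $L\Gamma$ is at least the conditional entropy of $\ell_0$ given $\zeta'_0$. The conditional law of $e^{4i\Theta(0)}$ has no atoms, and by Fatou's lemma this entropy tends to infinity with $n$.

On the other hand, $Y_0$ is a nonnegative integer variable with finite mean, so it has a finite entropy $h_0$. If the counts determined $\Theta$ modulo $\pi/2$, the labels would be a factor of the counts under $L\Gamma$. Their entropy per site would then be at most $L^2h_0$ for every $n$, a contradiction.
\end{proof}

\section{Conclusions}

In the Gaussian coherent state model, a count of pinwheels over the whole plane, however coarse, contains the same information as the state itself up to a sign. The reason is that the quadratic component of the pinwheel density is a multiple of the Laplacian of the squared selectivity $|z|^2$. For waves of one irreducible representation, this component can be separated from the higher chaoses, from the aliasing caused by the lattice and from independent errors. The same component produces the sampling constants $1/3$ and $3/2$.

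The recovery theorem concerns the infinite plane, and we have not obtained a rate for the reconstruction from a bounded region. Since measured maps are finite and only approximately monochromatic, such a rate would be needed before the result could be applied to cortical data. We also leave open the case of singular spectra other than a circle, and that of measurements whose second chaos component vanishes.

\end{document}
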